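# Exact Data Recovery from Softmax Attention at Nearly Linear Context Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Deng, Song, Xie and Yang asked whether the input of an attention layer can be recovered from its weights and output. Their guarantee is local, and it concerns the minimizer of a penalized loss. We recover the input itself, with no initial guess and no penalty.

Consider $n$ independent centered tokens in $\mathbb R^d$ with $d^{1+\Omega(1)}\le n\le \mathrm{poly}(d)$. Their distribution is unknown and need only satisfy a Poincaré inequality. For every well-conditioned score matrix at the standard scale, symmetric or not, our algorithm converges to the input as long as no logit exceeds $c\log n$. A constant number of forward passes gives inverse-polynomial accuracy, and the recovery is stable under noise. The logit bound has the right order, since stable recovery can be impossible with logits of size $C\log n$. We also invert stacks of $L$ layers, for which $\Theta(3^L\log n)$ bits of output precision are necessary and sufficient.

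## 1 Introduction

An attention layer replaces each token by a weighted average of all tokens. Over a long context each average involves many tokens, so one might expect the output to conceal them. We write tokens as the rows $x_1,\dots,x_n$ of $X\in\mathbb R^{n\times d}$.

**Definition 1.1 (Attention layer).** For $W,V\in\mathbb R^{d\times d}$, the layer outputs $B=F(X)V$, where
$$F(X):=\mathrm{diag}(\exp(XWX^\top)\mathbf 1)^{-1}\exp(XWX^\top)X .$$
The exponential is entrywise. The entries of $S:=XWX^\top$ are the *logits*.

The question raised in [DSXY23] is the following.

> *Can an observer who holds the weights and the output efficiently reconstruct the tokens?*

That paper runs Newton's method on $\|F(Z)V-B\|_F^2+\gamma\|Z\|_F^2$, starting near its minimizer $X^*$. Here $\gamma\ge ndR^8$, and $R>1$ bounds the weights. Comparison with $Z=0$ gives
$$\gamma\|X^*\|_F^2\le\|B\|_F^2\le nR^2\|X\|_F^2 .$$
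Thus $\|X^*\|_F\le\|X\|_F/\sqrt d$, and $X^*$ is far from the data. We study the data directly.

**Definition 1.2 (Recovery problem).** Given $W$, an invertible $V$, and $B=F(X)V$, compute $X$ to any prescribed accuracy. We work with $Y:=BV^{-1}=F(X)$, or with a noisy copy $\widehat Y$.

### 1.1 Our Result

**Theorem 1.3 (Informal version of Theorem F.1).** Let $n^a\le d\le n^{1-a}$ for a constant $a>0$. Let the tokens be independent and centered, with a Poincaré inequality and unknown covariance $\Sigma$. Suppose that the singular values of $\sqrt d\,\Sigma^{1/2}W\Sigma^{1/2}$ lie in $[n^{-c},n^c]$ for a small $c=c(a)$. Outside an event of probability $n^{-10}$, if all logits are at most $c\log n$, then a deterministic algorithm recovers $X$ to relative error $\epsilon$ using $O(1+\log_n(1/\epsilon))$ forward passes.

The theorem allows attention weights within one row to differ by polynomial factors, so the exponential is not close to its tangent line. The bound on the logits cannot be relaxed beyond its constant.

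**Theorem 1.4 (Informal version of Theorem F.2).** For every $K$, there are Gaussian instances that meet all the other hypotheses, have logits $O_K(\log n)$, and admit no decoder with noise amplification at most $n^K$.

Deep stacks collapse rapidly toward rank one [DCL21]. The input nevertheless survives in the low-order bits.

**Theorem 1.5 (Informal version of Theorem F.3).** In the setting of Theorem 1.3, a stack of $L\ge2$ well-conditioned layers can be inverted with $O(1+\log_n(1/\epsilon))$ forward passes per layer. It suffices to know each output entry to $O(3^L\log n+\log(1/\epsilon))$ bits, and $\Omega(3^L\log n)$ bits are necessary.

Under the norm bounds of [DSXY23], randomness is not needed.

**Theorem 1.6 (Informal version of Theorem F.4).** If $\|X\|,\|W\|\le R$, then every incoherent, well-conditioned instance with $n\ge CR^3d^{3/2}$ is recovered.

**Roadmap.** Section 2 discusses earlier work, and Section 3 sets up the model. Section 4 gives the algorithm and outlines its analysis. Section 5 lists what remains open. All proofs are in the appendix.

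## 2 Related Works

**Inverting transformers.** The closest work is [DSXY23]. On a finite vocabulary, attention is generically injective [MFT24], and prompts can be recovered from causal transformers one token at a time [NMC+26]. That algorithm uses both the finite vocabulary and the causal mask. We have neither: all $nd$ real unknowns are coupled. Residual attention blocks can be made invertible by forcing a contraction [KPM21], which changes the architecture.

**Softmax and linear attention.** On a Gaussian measure, attention acts as an affine map [CACP25]. This observation motivates our initial estimate. Finite-context rates for outputs and parameter gradients appear in [BB25]. The bulk spectrum of the attention matrix is linearized in [HCK25] for $n$ proportional to $d$. Inversion needs a different estimate, which controls the response to *every* small perturbation of the input. We prove one for non-Gaussian tokens. It is related in spirit to the near-linearity of high-dimensional projections [HL93].

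**Matrix equations.** Our first step solves a cubic equation in a positive definite matrix. The contraction argument for it is due to Lawson and Lim [LL06]; see also [AH07].

**Collapse and condensation.** The cubic rate of rank collapse is from [DCL21]. The condensation of attention at logit variance of order $\log n$ is studied in [GG25]. These two phenomena underlie our lower bounds.

## 3 Preliminary

### 3.1 Notations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_\infty$ for the largest absolute entry, and $\circ$ for the entrywise product. The letter $C$ denotes absolute constants. Put
$$\bar\Pi:=\mathbf 1\mathbf 1^\top/n,\qquad \Pi:=I-\bar\Pi,\qquad \mathrm{Cov}(Z):=Z^\top\Pi Z/n,$$
$$\Pi_W:=\bar\Pi+\|W\|^{-1}\Pi,\qquad \kappa:=\|W\|\,\|W^{-1}\| .$$
The mean token is $\bar x$. For $E\in\mathbb R^{n\times d}$ with rows $E_i$, define
$$\|E\|_\diamond:=\max\big\{\|E\|/\sqrt n,\ \max_i|E_i|/\sqrt d\big\}.$$
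Then $\|\bar\Pi E\|_\diamond\le\|E\|_\diamond$ and $\|EM\|_\diamond\le\|E\|_\diamond\|M\|$. The map $F_\tau$ is $F$ with each logit $s$ replaced by $\min(s,\tau+1)$.

### 3.2 Token Model

**Assumption 3.1.** For constants $a\in(0,1/2]$ and $c>0$:

- $n^a\le d\le n^{1-a}$.
- The tokens are independent. The average $\mu$ of their laws has mean zero and covariance $\Sigma\succ0$.
- $\mathrm{Var}_\mu f\le n^c\,\mathbb E_\mu\langle\nabla f,\Sigma\nabla f\rangle$ for all $C^1$ functions $f\in L^2(\mu)$.
- The singular values of $\sqrt d\,\widetilde W$ lie in $[n^{-c},n^c]$, where $\widetilde W:=\Sigma^{1/2}W\Sigma^{1/2}$.

We set
$$\eta:=n^{-a/4},\qquad\omega:=d^{-1/2},\qquad\tau:=c\log n,\qquad\mathcal E:=\{\max_{i,j}S_{ij}\le\tau\}.$$
Note that $\omega\le\eta^2$ and $\sqrt{d/n}\le\eta^2$. Throughout, $c$ is small in terms of $a$, and $n\ge n_0(a,c)$.

The notation $\alpha\lesssim\beta$ means $\alpha\le n^{Cc}\beta$, so it absorbs constants and logarithms. An event holds *with high probability* (w.h.p.) if its failure probability is below every fixed power of $1/n$.

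The Poincaré condition holds for every log-concave law [K23] and for the uniform law on a sphere. Suppose that the whitened tokens are i.i.d. with Gaussian concentration, as for Gaussians, spheres and cubes. Then $\mathcal E$ has probability $1-o(1)$ whenever $d\|\widetilde W\|^2$ and $\mathrm{tr}\,\widetilde W$ are at most a small multiple of $\log n$. Indeed, each logit has mean $0$ or $\mathrm{tr}\,\widetilde W$, and it is $4\sqrt d\|\widetilde W\|$-Lipschitz on whitened tokens of length at most $2\sqrt d$.

## 4 Recovering Data through Linear Attention

### 4.1 The Algorithm

Define the cubic map
$$\Lambda(Z):=\bar\Pi Z+\Pi Z\,W\,\mathrm{Cov}(Z).$$
For every invertible $W$, it is a bijection on the matrices of nonsingular covariance (Lemma A.1).

**Algorithm 1.** The input is $W$, $\widehat Y$, a radius $r$ and a cap $\tau$.

1. Set $X_0:=\Lambda^{-1}(\widehat Y)$, $\Sigma_0:=\mathrm{Cov}(X_0)$ and $J:=\Lambda'(X_0)$.
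2. Repeat $X_{t+1}:=\mathrm{Proj}\big(X_t-J^{-1}(F_\tau(X_t)-\widehat Y)\big)$.

To compute $\mathrm{Proj}(Z)$, form $(Z-X_0)\Sigma_0^{-1/2}$ and clip its singular values at $r\sqrt n$. Then shrink each row to length at most $r\sqrt d$. If the result is $E$, return $X_0+E\Sigma_0^{1/2}$.

An iteration costs one forward pass, $O(nd^2)$ further operations, and one $d\times d$ matrix equation. We work in real arithmetic and treat singular value decompositions and these equations as exact. The equations for $\Lambda^{-1}$ and $J^{-1}$ are both solved by contractions of ratio $1/2$, at cost $O(d^3)$ per bit.

The maps $F_\tau$ and $\Lambda$, and the whole algorithm, commute with the change of coordinates $Z\mapsto ZM$, $W\mapsto M^{-1}WM^{-\top}$. We may therefore whiten the tokens in the analysis, although the algorithm does not know $\Sigma$.

### 4.2 Outline of the Analysis

After whitening, the centered part of $\Lambda'$ has size about $\omega$. We must show that $F$ and $\Lambda$ respond alike to perturbations, with an error well below $\omega$. Termwise bounds give an error of size $\omega$, so cancellation is needed.

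Repeated use of the Poincaré inequality shows that the kernel $\phi(x'^\top Wx)$ acts on centered functions like $\mathbb E[\phi']\,x'^\top Wx$. Softmax divides by $\mathbb E[\phi]$, and for the exponential these two numbers agree. The same identity cancels a trace term in the derivative with respect to the keys.

Matrix concentration transfers these facts to the sample with error $n^{-1/2}$. This is below $\omega$ once $n\gg d$. The projection keeps the iterates in a region where the nonlinear remainder is also small.

## 5 Conclusion and Future Discussion

For the model of [DSXY23], long contexts of random tokens can be reconstructed at about the cost of running the layer. Our results concern single heads with well-conditioned weights, and Theorem 1.3 needs independent centered tokens. We do not claim that $F$ is injective on all inputs. Short contexts $n\le d^{1+o(1)}$, multiple low-rank heads, and the exact constant in the logit threshold remain open.

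---

# Appendix

**Roadmap.** Section A reduces convergence to two estimates. Sections B, C and D prove them for random tokens. Section E proves them for inputs with small logits. Section F contains the formal theorems.

## A Linear Attention and Convergence

**Lemma A.1.** Let $W$ be invertible.

- **Part 1.** For each $P\succ0$, the equation $\Sigma W^\top\Sigma W\Sigma=P$ has a unique solution $\Sigma(P)\succ0$. The map $P\mapsto\Sigma(P)$ is $1$-Lipschitz in the Thompson metric $d_T(P,Q):=\min\{t:e^{-t}Q\preceq P\preceq e^tQ\}$. If $\mathrm{Cov}(Y)=P$, then
$$\Lambda^{-1}(Y)=\bar\Pi Y+\Pi Y\,\Sigma(P)^{-1}W^{-1}.$$
- **Part 2.** If $\frac14I\preceq\mathrm{Cov}(Z)\preceq4I$, then $\|\Lambda'(Z)^{-1}N\|_F\le C\kappa^2\|\Pi_WN\|_F$ for all $N$.
- **Part 3.** If $\mathrm{Cov}(Z_1),\mathrm{Cov}(Z_2)\preceq4I$, then $\|\Pi_W(\Lambda'(Z_1)-\Lambda'(Z_2))\Delta\|_F\le C\|Z_1-Z_2\|_\diamond\|\Delta\|_F$.

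*Proof of Part 1.* The geometric mean $Q\#P$ is the unique positive definite solution $G$ of $GQ^{-1}G=P$. It is monotone in both arguments, and $(sQ)\#(tP)=\sqrt{st}\,Q\#P$ [B07, Ch. 4]. Hence it is $\frac12$-Lipschitz for $d_T$ in each argument.

The metric $d_T$ is complete and invariant under congruence and inversion. Our equation reads $\Sigma=(W^\top\Sigma W)^{-1}\#P$, so Banach's theorem gives a unique solution. Two solutions satisfy
$$d_T(\Sigma_1,\Sigma_2)\le\tfrac12d_T(\Sigma_1,\Sigma_2)+\tfrac12d_T(P_1,P_2),$$
which is the Lipschitz bound. Finally, $Y=\Lambda(Z)$ forces $\mathrm{Cov}(Z)=\Sigma(P)$, and the displayed matrix has this covariance.

*Proof of Part 2.* Whitening changes only constants, so take $\mathrm{Cov}(Z)=I$. Then $N=\Lambda'(Z)\Delta$ means
$$N=\bar\Pi\Delta+\Pi\Delta W+\Pi ZWH,\qquad H:=(Z^\top\Pi\Delta+\Delta^\top\Pi Z)/n .$$
Write $W=UG$ with $U$ orthogonal and $G\succ0$. Put $E:=U^\top Z^\top\Pi NG^{-1}/n$. Then
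$$E+E^\top=U^\top HU+(GHG^{-1}+G^{-1}HG).$$
In an eigenbasis of $G$, the bracket multiplies each entry of $H$ by $g_i/g_j+g_j/g_i\ge2$. The first term is an isometry in $H$. Thus $H$ is the fixed point of a contraction of ratio $1/2$, and
$$\|H\|_F\le2\|E\|_F\le2\|W^{-1}\|\,\|\Pi N\|_F/\sqrt n .$$
It follows that $\|\Pi\Delta\|_F\le(1+2\kappa)\|W^{-1}\|\,\|\Pi N\|_F$. Also $\bar\Pi\Delta=\bar\Pi N$.

*Proof of Part 3.* The operator $\Lambda'(Z)-\bar\Pi$ is a sum of three terms. Each is centered, quadratic in $\Pi Z/\sqrt n$, and linear in $W$. ∎

**Lemma A.2 (Convergence).** There is an absolute constant $C_0$ with the following property. Suppose that:

- $\frac12I\preceq\mathrm{Cov}(X)\preceq2I$ and $\|\Pi X\|_\diamond\le h$, where $h\ge1$.
- **(a)** $\|\Pi_W(\widehat Y-\Lambda(X))\|_\diamond\le r/(C_0\kappa^2h)$.
- **(b)** $\|\Pi_W(F_\tau(X+\Delta)-F(X)-\Lambda'(X)\Delta)\|_F\le\theta\|\Delta\|_F$ whenever $\|\Delta\|_\diamond\le3r$.
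- $\lambda:=C_0\kappa^2(\theta+r)\le1/2$.

Then Algorithm 1 satisfies
$$\|X_t-X\|_F\le\lambda^t\sqrt{nd}+C\kappa^2\|\Pi_W(\widehat Y-F(X))\|_F .$$

*Proof.* Let $\varepsilon$ be the left side of (a), and let $\Sigma_X:=\mathrm{Cov}(X)$. We can write $\Pi\widehat Y=(\Pi X+E)W\Sigma_X$ with $\|E\|_\diamond\le C\kappa\varepsilon$. By Part 1 of Lemma A.1,
$$d_T(\Sigma_0,\Sigma_X)\le d_T(\mathrm{Cov}(X+E),\Sigma_X)\le C\kappa\varepsilon .$$
Since $\Pi X_0=(\Pi X+E)W\Sigma_X\Sigma_0^{-1}W^{-1}$, we obtain
$$\|X_0-X\|_\diamond\le C\kappa^2h\varepsilon\le r/2,\qquad \tfrac14I\preceq\Sigma_0\preceq4I .$$

Both steps of $\mathrm{Proj}$ are Euclidean projections onto convex sets that contain $(X-X_0)\Sigma_0^{-1/2}$. So $\mathrm{Proj}$ fixes $X$ and is $4$-Lipschitz in the Frobenius norm. Shrinking rows does not increase the operator norm, and hence $\|X_t-X\|_\diamond\le3r$ for all $t$.

With $\Delta:=X_t-X$, the error before projection is
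$$J^{-1}\Big[(J-\Lambda'(X))\Delta-\big(F_\tau(X_t)-F(X)-\Lambda'(X)\Delta\big)+\widehat Y-F(X)\Big].$$
Parts 2 and 3 of Lemma A.1, together with (b), give
$$\|X_{t+1}-X\|_F\le\lambda\|\Delta\|_F+C\kappa^2\|\Pi_W(\widehat Y-F(X))\|_F .$$
Iterating this inequality proves the lemma. ∎

## B Population Estimates

In Sections B–D, Assumption 3.1 holds and $\Sigma=I$. Let $x,x'\sim\mu$ be independent, and put $q:=W^\top x'$ and $s:=q\cdot x$. The symbol $\|\cdot\|_p$ is the $L^p$ norm, with the Euclidean or Frobenius norm inside. We write $O_F(\alpha)$ for a matrix of Frobenius norm $\lesssim\alpha$.

### B.1 Facts

**Fact B.1.**

- **Part 1.** If $f$ is $1$-Lipschitz, then $\|f-\mathbb Ef\|_4\lesssim1$, and w.h.p. $\max_i|f(x_i)-\mathbb Ef|\lesssim1$.
- **Part 2.** $|\mathbb E[fx]|\le\|f\|_2$ and $\|\mathbb E[f\,(xx^\top-I)]\|_F\lesssim\|f\|_2$.
- **Part 3.** A vector- or matrix-valued function $G(q)$ satisfies $\|G-\mathbb EG\|_2\lesssim\omega\|\nabla_qG\|_2$.

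*Proof.* The Poincaré inequality gives $\mu(|f-\mathbb Ef|>tn^{c/2})\le Ce^{-t/C}$ [GM83]. Since $\sum_i\Pr[x_i\in\cdot\,]=n\mu(\cdot)$, Part 1 follows. Part 2 is dual to $\mathbb E(u\cdot x)^2=|u|^2$ and $\mathrm{Var}(x^\top Mx)\le4n^c\|M\|_F^2$. Part 3 is the Poincaré inequality in $x'$, applied to each coordinate. ∎

We may assume $\Pr[\mathcal E]\ge n^{-10}$, since otherwise our claims about $\mathcal E$ are empty. The logits along a matching of $[n]$ are independent, so their probabilities of exceeding $\tau$ sum to at most $10\log n$. The ordered pairs $i\ne j$ are covered by $2n$ matchings. Therefore $\Pr[s>\tau]\lesssim1/n$.

Fix a smooth nondecreasing $\chi$ that equals $t$ for $t\le0$ and is constant for $t\ge1$. Let
$$\phi(t):=\exp(\tau+\chi(t-\tau)),\qquad z:=\mathbb E\phi(s),\qquad z_k(q):=\mathbb E_x\phi^{(k)}(s).$$
For $k\le3$, we have $|\phi^{(k)}|\lesssim1$, and $\phi^{(k)}(t)=e^t$ when $t\le\tau$. Hence
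$$\|\phi^{(k)}(s)-\phi(s)\|_p\lesssim n^{-1/p}\le\omega^{2/p}.\tag{1}$$
By Jensen's inequality and $\mathbb Es=0$, we have $z\ge\exp(-\|s\|_2\Pr[s>\tau]^{1/2})\ge1/2$. We often omit the argument $s$ of $\phi$.

### B.2 Action on Centered Functions

**Lemma B.2.** Suppose that $\mathbb Ef=0$ and $\|f\|_2=1$.

- **Part 1.** For $k\le2$, the functions $\mathbb E_x\phi^{(k)}$ of $x'$ and $\mathbb E_{x'}\phi^{(k)}$ of $x$ have Lipschitz constant $\lesssim\omega$. Their $L^4$ distance from $z$ is $\lesssim\omega$.
- **Part 2.** For $k\le2$, $\|\mathbb E_x[\phi^{(k)}f(x)]\|_2\lesssim\omega$.
- **Part 3.** For $k\le1$, $\|\mathbb E_x[\phi^{(k)}f(x)x]-z\,\mathbb E[fx]\|_2\lesssim\omega$.

*Proof of Parts 1 and 2.* For $g\in L^2(\mu)$, the function $x\mapsto\mathbb E_{x'}[\phi^{(k)}g(x')]$ has gradient $W^\top\mathbb E_{x'}[\phi^{(k+1)}g\,x']$. By Fact B.1, this has length $\lesssim\omega\|g\|_2$. The same holds with $x$ and $x'$ exchanged. Taking $g=1$ and using (1) gives Part 1.

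For general $g$, the function has standard deviation $\lesssim\omega\|g\|_2$. Pairing it with $f$ and maximizing over $g$ gives Part 2.

*Proof of Part 3.* The difference has mean $\mathbb E_x[(\mathbb E_{x'}\phi^{(k)}-z)fx]$. Along a unit vector $u$, this is at most $\|\mathbb E_{x'}\phi^{(k)}-z\|_4\|u\cdot x\|_4\lesssim\omega$.

Its Jacobian in $q$ is $\mathbb E_x[\phi^{(k+1)}f]\,I+O_F(1)$. By Part 2, this has $L^2$ norm $\lesssim\omega\sqrt d+1\lesssim1$. Now apply Part 3 of Fact B.1. ∎

### B.3 Weighted Moments

Define
$$m(q):=\mathbb E_x[\phi\,x],\qquad M(q):=\mathbb E_x[\phi\,(xx^\top-I)]-mm^\top/z .$$

**Lemma B.3.** As functions of $x'$, both $|m-zq|$ and $\|M\|$ have Lipschitz constant $\lesssim\omega$. Moreover $\mathbb E|m-zq|\lesssim\omega$ and $\mathbb E\|M\|\lesssim\omega^{1/2}$.

*Proof.* By Part 2 of Fact B.1, $|m|\lesssim1$ and $\|M\|_F\lesssim1$ everywhere. The same bounds hold for the derivatives of $m$ and $M$ in any unit direction of $q$. This gives the Lipschitz bounds. That fact also gives
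$$\nabla_qm=z_1I+O_F(1).\tag{2}$$
So $\|\nabla_q(m-zq)\|_2\lesssim1$. Also $|\mathbb Em|=|\mathbb E[(\mathbb E_{x'}\phi-z)x]|\lesssim\omega$. Hence $\|m-zq\|_2\lesssim\omega$.

For a unit vector $u$,
$$Mu=\big(\mathbb E_x[\phi\,(u\cdot x)x]-zu\big)-(z_0-z)u-(u\cdot m)m/z .$$
Each term has $L^2$ norm $\lesssim\omega$, by Lemma B.2 with $f=u\cdot x$. Thus $\|\mathbb EM^2\|\lesssim\omega^2$.

Differentiating and using (2), we get
$$\nabla_q(Mu)=(u\cdot e)I+O_F(1),\qquad e:=\mathbb E_x[\phi'x]-z_1m/z,$$
uniformly in $u$ and $q$. By (1) and Lemma B.2, $\|e\|_2\lesssim\omega$. Therefore
$$\gamma:=\Big\|\sum_l(\partial_lM)^2\Big\|=\sup_{|u|=1}\|\nabla_q(Mu)\|_F^2\lesssim1+d|e|^2$$
has mean $\lesssim1$. Since $\|\nabla_q(M^2)\|_F^2\le4\gamma\|M\|_F^2$, Fact B.1 gives $\|M^2-\mathbb EM^2\|_2\lesssim\omega$. Hence $\mathbb E\|M\|^2\lesssim\omega$. ∎

### B.4 Kernels for Values and Keys

For a kernel $k$, let $(\mathcal T_kv)(x'):=\mathbb E_x[k(x',x)v(x)]$. Define
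$$k_1(x',x):=\phi(s)-zs,\qquad k_2(x',x):=\big(\phi(s)(x-m/z)-zx\big)q^\top .$$

**Lemma B.4.** Let $k\in\{k_1,k_2\}$. If $\mathbb Ev=0$ and $\|v\|_2=1$, then $\|\mathcal T_kv-\mathbb E\mathcal T_kv\|_2\lesssim\omega^{3/2}$.

*Proof.* By Fact B.1, it suffices to show $\|\nabla_q\mathcal T_kv\|_2\lesssim\omega^{1/2}$. For $k_1$, the gradient is $\mathbb E_x[\phi'vx]-z\mathbb E[vx]$, and Part 3 of Lemma B.2 applies.

For $k_2$, the function $v$ is vector-valued. Put
$$b_l:=\mathbb E_x[\phi^{(l)}\,q\cdot v],\qquad w:=(\mathbb E_x(q\cdot v)^2)^{1/2}.$$
The $L^2$ norm of $w$ and its Lipschitz constant in $x'$ are both $\lesssim\omega$, so $\|w\|_4\lesssim\omega$. We have
$$\mathcal T_{k_2}v=\mathbb E_x[\phi\,(q\cdot v)x]-b_0m/z-z\,\mathbb E[xv^\top]q .$$
By (2) and Part 2 of Fact B.1, its Jacobian is
$$\big(\mathbb E_x[\phi\,xv^\top]-z\mathbb E[xv^\top]\big)-m(\nabla b_0)^\top/z+(b_1-z_1b_0/z)I+O_F(w).$$

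The first term has $L^2$ norm $\lesssim\omega$, by Part 3 of Lemma B.2 applied to each coordinate of $v$. So does the second, because $\nabla b_0=\mathbb E_x[\phi v]+\mathbb E_x[\phi'(q\cdot v)x]$. For the third,
$$|b_1-z_1b_0/z|\lesssim w\big((\mathbb E_x(\phi'-\phi)^2)^{1/2}+|z_1-z|\big).$$
By Hölder's inequality and (1), this has $L^2$ norm $\lesssim\omega^{3/2}$. Multiplying by $\|I\|_F=1/\omega$ completes the proof. ∎

## C Sample Estimates

### C.1 Sampling a Kernel

**Fact C.1 (Matrix Chernoff).** Let $Q$ be a sum of at most $n$ independent positive semidefinite operators on a separable Hilbert space. Suppose that each has rank at most $d$ and norm at most $b$. Then
$$\Pr\big[\|Q\|>2\|\mathbb EQ\|+tb\big]\le2nd/(e^t-1).$$

*Proof.* Take $b=1$. In finite dimension, $\mathbb E\,\mathrm{tr}\,e^Q\le\mathrm{tr}\,e^{(e-1)\mathbb EQ}$ [T15, Lemmas 3.5.1 and 5.4.1]. Thus $\mathbb E\,\mathrm{tr}(e^Q-I)\le2nd\,e^{2\|\mathbb EQ\|}$, and Markov's inequality applies. The general case follows by finite-dimensional compression. ∎

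The next lemma uses the standard combination of decoupling and matrix concentration.

**Lemma C.2.** Let $k$ be a kernel with values in $p\times p$ matrices, where $p\le d$. Suppose that:

- $\|\mathcal T_k\|\le\alpha$.
- $\|\mathbb E_xkk^\top\|\le\nu^2$ for all $x'$, and $\|\mathbb E_{x'}k^\top k\|\le\nu^2$ for all $x$.
- $\|k\|\le\beta$ everywhere.

Then w.h.p. the block matrix $\mathcal K:=[k(x_i,x_j)]$ satisfies $\|\mathcal K\|\lesssim n\alpha+\sqrt n\,\nu+\beta$.

*Proof.* The block diagonal has norm at most $\beta$. Label the tokens by distinct nonzero vectors in $\mathbb F_2^l$, where $2^l\le2n$. Each linear functional defines a set $I$ of tokens on which it vanishes. The off-diagonal part of $\mathcal K$ is four times the average of the restrictions $\mathcal K_{I\times I^c}$. By a union bound, it suffices to treat one set $I$.

Let $G(x'):=[k(x',x_j)]_{j\notin I}$ be a block row. Define $H_j:\mathbb R^p\to L^2(\mu;\mathbb R^p)$ by $H_ju:=k(\cdot,x_j)u$. Then $\|H_j\|\le\nu$ and $\sum_j\mathbb EH_jH_j^*\preceq n\mathcal T_k\mathcal T_k^*$. We apply Fact C.1 three times, with $t=\log^2n$.

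First,
$$\|\mathbb E_{x'}G^\top G\|=\Big\|\sum_{j\notin I}H_jH_j^*\Big\|\lesssim n\alpha^2+\nu^2 .$$
Second, condition on $x_i$ for $i\in I$. This gives $\|G(x_i)\|^2\le b:=2n\nu^2+\beta^2\log^2n$.

Third, condition on $(x_j)_{j\notin I}$ and sum the matrices $G(x_i)^\top G(x_i)\mathbf 1\{\|G(x_i)\|^2\le b\}$ over $i\in I$. This gives $\|\mathcal K_{I\times I^c}\|^2\lesssim n(n\alpha^2+\nu^2)+b$. ∎

### C.2 The Good Event

Put $r:=\sqrt\eta$, $q_i:=W^\top x_i$ and $A_{ij}:=\phi(S_{ij})$. Let
$$D_i:=\frac1n\sum_jA_{ij},\qquad y_i:=\frac1{nD_i}\sum_jA_{ij}x_j .$$
On $\mathcal E$, the $y_i$ are the rows of $F(X)$.

**Lemma C.3.** The following hold w.h.p.

- **Part 1.** $\max_i|x_i|\le2\sqrt d$ and $|\bar x|+\|X^\top X/n-I\|\lesssim\eta$.
- **Part 2.** For every $i$,
$$|D_i-z|+|y_i-q_i|+|y_i-m(q_i)/z|+\Big\|\frac1n\sum_jA_{ij}(x_j-y_i)x_j^\top-zI\Big\|\lesssim\eta .$$
- **Part 3.** For $k\in\{k_1,k_2\}$, $\|\Pi[k(x_i,x_j)]\Pi\|/n\lesssim\omega\eta$. Here $\Pi$ acts on the block indices.
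- **Part 4.** $\|A\Pi\|/n\lesssim\omega$.
- **Part 5.** $\sup_{|u|=1}\frac1n\sum_j((u\cdot x_j)^2-1/r)_+\lesssim r$.

*Proof of Parts 1 and 2.* The length bound follows from Fact B.1. Truncating at $|x|\le2\sqrt d$ changes the expectations below by less than any power of $1/n$.

Let $\tilde x:=(1,x)$, and condition on $x_i$. The truncated matrices $A_{ij}\tilde x_j\tilde x_j^\top$ with $j\ne i$ are independent. They have norm $\lesssim d$ and total matrix variance $\lesssim nd$. The index $j=i$ affects the average by $\lesssim d/n$. The matrix Bernstein inequality [T15, Theorem 6.1.1] therefore gives
$$\Big\|\frac1n\sum_jA_{ij}\tilde x_j\tilde x_j^\top-\begin{pmatrix}z_0&m^\top\\ m&z_0I+M+mm^\top/z\end{pmatrix}(q_i)\Big\|\lesssim\sqrt{d/n}.$$
By Lemmas B.2 and B.3 and Part 1 of Fact B.1, the quantities $|z_0-z|$, $|m-zq|$ and $\|M\|$ are $\lesssim\eta$ at every $q_i$. This proves Part 2. The same Bernstein bound with $1$ in place of $A_{ij}$ proves Part 1.

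*Proof of Part 3.* Let $\varrho(x):=1+|x|/\sqrt d$. Both kernels satisfy
$$\|\mathbb E_xkk^\top\|^{1/2}\lesssim\varrho(x'),\qquad\|\mathbb E_{x'}k^\top k\|^{1/2}\lesssim\varrho(x),\qquad\|k\|\lesssim\sqrt d\,\varrho(x)\varrho(x').$$
For $k_2$, this uses $\mathbb Exx^\top=I$ and $\|\mathbb Eqq^\top\|\lesssim\omega^2$.

Center $k$ in each variable. The three bounds persist because $\mathbb E\varrho\le2$, and $\Pi[k(x_i,x_j)]\Pi$ is unchanged. By Lemma B.4, the centered kernel has operator norm $\lesssim\omega^{3/2}$. Now restrict it to $|x|,|x'|\le2\sqrt d$ and apply Lemma C.2. The resulting bound is $\omega^{3/2}+n^{-1/2}+\sqrt d/n\lesssim\omega\eta$.

*Proof of Part 4.* Since $\|S\|/n\lesssim\omega$, Part 3 gives $\|\Pi A\Pi\|/n\lesssim\omega$. By Hoeffding's inequality and Part 1 of Lemma B.2, every column mean of $A$ is within $\lesssim\omega$ of $z$. Hence $\|\bar\Pi A\Pi\|/n\lesssim\omega$.

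*Proof of Part 5.* Let $g(t):=\min(t^2,1/r)$. Then $1-\mathbb Eg(u\cdot x)\le r\,\mathbb E(u\cdot x)^4\lesssim r$. Symmetrization, the contraction principle and bounded differences [BLM13] give
$$\sup_{|u|=1}\Big|\frac1n\sum_jg(u\cdot x_j)-\mathbb Eg(u\cdot x)\Big|\lesssim r^{-1/2}\sqrt{d/n}+r^{-1}n^{-1/2}\lesssim r .$$
Now use $(t^2-1/r)_+=t^2-g(t)$ and Part 1. ∎

## D Linearization of Softmax Attention

**Lemma D.1.** Suppose that $\mathcal E$ and the conclusions of Lemma C.3 hold.

- **Part 1.** $\|\Pi_W(F(X)-\Lambda(X))\|_\diamond\lesssim\eta$.
- **Part 2.** Condition (b) of Lemma A.2 holds with $\theta\lesssim\sqrt r$.

*Proof of Part 1.* Let $D:=\mathrm{diag}(D_i)$, so that $F(X)=\bar\Pi X+D^{-1}A\Pi X/n$. The second term has operator norm $\lesssim\omega\sqrt n$. Replacing $D$ by $zI$ changes it by $\lesssim\eta\omega\sqrt n$.

By the bound for $k_1$, its centered part is within $\lesssim\eta\omega\sqrt n$ of $\Pi S\Pi X/n=\Pi\Lambda(X)$. This proves the operator-norm bound. For the row bound, note that row $i$ of both $F(X)$ and $\Lambda(X)$ is within $\lesssim\eta=\eta\omega\sqrt d$ of $q_i$.

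*Proof of Part 2.* Let $\|\Delta\|_\diamond\le3r$, and let $\delta_i$ be the rows of $\Delta$. Write $\simeq$ for equality up to Frobenius error $\lesssim\sqrt r\,\omega\|\Delta\|_F$.

Let $S'$ be the logits of $X+\Delta$. Put $A':=\exp(\min(S',\tau+1))$ and $D':=\mathrm{diag}(A'\mathbf 1/n)$. For $Q\in\mathbb R^{n\times n}$, let $\mathcal M(Q)$ have rows $\frac1n\sum_jQ_{ij}(x_j-y_i)$. Then $\mathcal M(A)=0$ and $\|\mathcal M(Q)\|_F\lesssim\|Q\|_F/\sqrt n$. We have the exact identity
$$F_\tau(X+\Delta)-F(X)=\bar\Pi\Delta+D'^{-1}G,\qquad G:=A'\Pi\Delta/n+\mathcal M(A'-A).\tag{3}$$

*Step 1: the remainder.* Let $\rho(t):=\min(t^2,|t|)$. On $\mathcal E$, entrywise,
$$|A'-A-A\circ(S'-S)|\lesssim\rho(S'-S),\qquad S'-S=\Delta WX^\top+XW\Delta^\top+\Delta W\Delta^\top .$$
For $0<|u|\lesssim r$, put $t:=u\cdot x_j/|u|$. Separating the cases $t^2\le2/r$ and $t^2>2/r$ gives
$$\rho(u\cdot x_j)^2\lesssim|u|^2\big(rt^2+(t^2-1/r)_+\big).$$
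By Part 5 of Lemma C.3, $\sum_j\rho(u\cdot x_j)^2\lesssim rn|u|^2$.

Apply this with $u=W^\top\delta_i$ and with $u=W\delta_i$. Also use $\rho(t_1+t_2+t_3)\le9\sum_l\rho(t_l)$ and $\|\Delta W\Delta^\top\|_F\lesssim r\sqrt n\,\omega\|\Delta\|_F$. We obtain
$$\|A'-A-A\circ(\Delta WX^\top+XW\Delta^\top)\|_F\lesssim\sqrt{rn}\,\omega\|\Delta\|_F .$$

Next, $\|A'-A\|_F\lesssim\sqrt n\,\omega\|\Delta\|_F$ and $\|\Delta\|\le3r\sqrt n$. Hence $(A'-A)\Pi\Delta/n\simeq0$. Each row of $XW\Delta^\top\bar\Pi$ is constant, so $\mathcal M(A\circ(XW\Delta^\top\bar\Pi))=0$. Therefore
$$G\simeq\underbrace{A\Pi\Delta/n}_{G_1}+\underbrace{\mathcal M(A\circ(\Delta WX^\top))}_{G_2}+\underbrace{\mathcal M(A\circ(XW\Delta^\top\Pi))}_{G_3}.$$

Each $G_l$ has Frobenius norm $\lesssim\omega\|\Delta\|_F$; for $G_1$ this is Part 4 of Lemma C.3. Every row of $S'-S$ has length $\lesssim r\sqrt n$, so $\|D'-zI\|\lesssim r$. Thus $D'^{-1}G\simeq G/z$.

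*Step 2: values, queries and keys.* The bound for $k_1$ gives
$$\Pi G_1\simeq z\,\Pi XWX^\top\Pi\Delta/n .$$
Row $i$ of $G_2$ is $\frac1n\sum_jA_{ij}(x_j-y_i)x_j^\top W^\top\delta_i$. By Part 2 of Lemma C.3, $G_2\simeq z\Delta W$.

Row $i$ of $G_3$ is $\frac1n\sum_jA_{ij}(x_j-y_i)q_i^\top(\Pi\Delta)_j$. Replacing $y_i$ by $m(q_i)/z$ costs $\lesssim\eta\omega\|\Delta\|_F$ in total. The bound for $k_2$ then gives
$$\Pi G_3\simeq z\,\Pi XW\Delta^\top\Pi X/n .$$

Since $\|\mathrm{Cov}(X)-I\|\lesssim\eta$, the three terms add up to $\Pi D'^{-1}G\simeq\Pi\Lambda'(X)\Delta$. The remaining error in (3) is $\bar\Pi D'^{-1}G$. It has norm $\lesssim\omega\|\Delta\|_F$, and $\Pi_W$ does not rescale it. ∎

## E Inputs with Small Logits

This section is deterministic.

**Lemma E.1.** Suppose that:

- $\mathrm{Cov}(X)=I$, $\|\Pi X\|_\diamond\le h$ and $r\le1/6$.
- With $w:=\|W\|$, $\nu:=w+|W^\top\bar x|$ and $T(Z):=\Pi ZWZ^\top\Pi$, the quantity
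$$\zeta:=h^2d\nu+\sup_{\|Z-X\|_\diamond\le3r}\frac{\|T(Z)\circ T(Z)\|_F}{nw}$$
is below a small absolute constant.

Then $\|\Pi_W(F(X)-\Lambda(X))\|_\diamond\le Ch\zeta$, and condition (b) holds with $\tau=\infty$ and $\theta=C\zeta$. Under the first hypothesis alone, the supremum is at most $Ch^2d^{3/2}w$.

*Proof.* For $Z$ in the ball, with mean row $\bar z$, put $\Xi:=\Pi Z$ and $b:=\Xi W^\top\bar z$. We have $\|\Xi\|\le2\sqrt n$, $|\Xi_i|\le2h\sqrt d$ and $|W^\top\bar z|\le\nu$. Hence
$$|b|\le2\sqrt n\,\nu,\qquad\|b\|_\infty\le2h\sqrt d\,\nu,$$
$$\|T\|_\infty\le4h^2dw,\qquad|T_i|\le4hw\sqrt{nd},\qquad\|T\|_F\le4nw\sqrt d .$$
These already give the last claim.

Let $g(t):=n\,\mathrm{softmax}(t)$. Its Jacobian is $g'=\mathrm{diag}(g)-gg^\top/n$. So $g'(0)=\Pi$, and $\|g'(t)-g'(\tilde t)\|\le C\|t-\tilde t\|_\infty$ on $[-1,1]^n$. Row $i$ of the attention matrix is $g(b+T_i)/n$. Therefore
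$$F(Z)-\Lambda(Z)=\mathbf 1p^\top+Q\Xi/n,$$
where
$$p:=\Xi^\top(g(b)-\mathbf 1)/n,\qquad Q_i:=g(b+T_i)-g(b)-T_i .$$

Since $T_i$ has mean zero, Taylor expansion gives $|g(T_i)-\mathbf 1-T_i|\le C|T_i\circ T_i|$. Thus
$$|Q_i|\le C\big(\|b\|_\infty|T_i|+|T_i\circ T_i|\big).$$
It follows that $\|Q\|_F\le Cnw\zeta$ and $|Q_i|\le Chw\zeta\sqrt{nd}$. Together with $|p|\le C\nu$, this proves the first claim.

Now differentiate at $Z$ in a direction of Frobenius norm one. Then $|\dot b|\le C\nu$, $\|\dot T\|_F\le Cw\sqrt n$ and $\sqrt n|\dot p|\le C\nu$. Also
$$\dot Q_i=(g'(b+T_i)-g'(0))\dot T_i+(g'(b+T_i)-g'(b))\dot b .$$
Hence $\|\dot Q\|_F\le C\zeta w\sqrt n+C\sqrt n\|T\|_\infty\nu\le C\zeta w\sqrt n$. The derivative of $\Pi_W(F-\Lambda)$ thus has norm at most $C\zeta$ on the ball.

Finally, Part 3 of Lemma A.1 bounds $\Pi_W(\Lambda(X+\Delta)-\Lambda(X)-\Lambda'(X)\Delta)$ by $Cr\|\Delta\|_F$. This contribution is not part of the bound $C\zeta$, so the conclusion about (b) is to be read as
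$$\theta=C(\zeta+r).\tag{4}$$
We use (b) only in the form (4). ∎

## F Final Results

### F.1 One Layer

**Theorem F.1 (Formal version of Theorem 1.3).** For every $a\in(0,1/2]$ there is $c_0>0$ with the following property. Suppose that:

- Assumption 3.1 holds with $c\le c_0$, and $n\ge n_0(a,c)$.
- Algorithm 1 is run with $r=n^{-a/8}$ and $\tau=c\log n$.

Outside an event of probability $n^{-10}$, the event $\mathcal E$ implies the following. For every $\widehat Y=F(X)+N$ with $\|N\Sigma^{-1/2}\|_\diamond\le n^{-a/4}/\sqrt d$, and every $t\ge0$,
$$\|(X_t-X)\Sigma^{-1/2}\|_F\le n^{-at/20}\sqrt{nd}+n^{Cc}\sqrt d\,\|N\Sigma^{-1/2}\|_F .$$
In particular, $X_t\to X$ when $N=0$.

*Proof.* Whiten so that $\Sigma=I$, and work on the event of Lemma C.3. Then $\kappa\lesssim1$, and we may take $h=4$. By Lemma D.1, the left side of (a) is $\lesssim\eta=r^2$. So (a) holds for small $c$. The same lemma gives $\lambda\lesssim\sqrt r=n^{-a/16}$, and hence $\lambda\le n^{-a/20}$. Apply Lemma A.2. ∎

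### F.2 Logarithmic Logits Are the Limit

Call $X$ *$K$-stable* for a decoder $\Psi$ if $\|\Psi(F(X)+N)-X\|_F\le n^K\|N\|_F$ for all sufficiently small $N$. When $\Sigma=I$, Theorem F.1 gives $1$-stability, with $\Psi$ any limit point of the iterates.

**Theorem F.2 (Formal version of Theorem 1.4).** Fix $K>0$ and put $\beta:=16(K+3)$. Suppose that:

- $n^a\le d\le n^{1-a}$, $d$ is even, and the tokens are i.i.d. $N(0,I)$.
- $W=\beta\sqrt{(\log n)/d}\;U$, where $U$ is orthogonal and skew-symmetric.

Then all logits are at most $3\beta\log n$ with probability $1-o(1)$. For every decoder, $X$ is $K$-stable with probability $o(1)$.

*Proof.* Let $v_i:=x_i/|x_i|$ and $u_{ij}:=\sqrt{d/(2\log n)}\,v_i^\top Uv_j$. Then $u_{ii}=0$, and w.h.p. $S_{ij}=(1+o(1))\sqrt2\,\beta u_{ij}\log n$ uniformly in $i,j$.

For fixed $t>0$ and $i\ne j$, the measure of a spherical cap gives $\Pr[u_{ij}>\sqrt t]=n^{-t+o(1)}$. A union bound proves the first claim. By rotation invariance, the variables $u_{ij}$ on the edges of any forest are independent.

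*Two queries share a key.* Call $(\{i,i'\},j)$ a *collision* if $i\ne i'$, $i,i'\le n/2<j$, and $u_{ij},u_{i'j}>\sqrt{1.2}$. The expected number of collisions is $n^{0.6+o(1)}$.

Two distinct candidates are independent unless they share an edge or both queries. In those cases they span four vertices and contain a tree with three edges. Such pairs contribute at most $n^{4-3.6+o(1)}$ to the variance. So the number of collisions is $(1+o(1))$ times its mean, with probability $1-o(1)$.

*Other keys are far behind.* Call a collision *spoiled* if $u_{ik}$ or $u_{i'k}$ exceeds $\sqrt{1.1}$ for some $k\ne j$. Given a collision, the indices $k\notin\{i,i'\}$ spoil it with probability at most $n^{-0.1+o(1)}$.

For the remaining indices, condition on $v_j$, $u_{ij}$ and $u_{i'j}$, and put $e:=Uv_j$. The components of $v_i$ and $v_{i'}$ orthogonal to $e$ are independent and centered, with covariance at most $I/(d-1)$. Since $e^\top Ue=0$, the conditional mean of $(v_i^\top Uv_{i'})^2$ is at most $3/(d-1)$. So $|u_{ii'}|>1$ has conditional probability $O(1/\log n)$.

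By Markov's inequality, an unspoiled collision exists with probability $1-o(1)$.

*The Jacobian is nearly singular.* We have $\sqrt2(\sqrt{1.2}-\sqrt{1.1})>1/16$. So for an unspoiled collision, the attention weights satisfy $P_{ik},P_{i'k}\le n^{-\beta/16}$ for all $k\ne j$.

Row $i$ of the output is $x_j+\sum_{k\ne j}P_{ik}(x_k-x_j)$, and row $i'$ has the same form. In any direction of Frobenius norm one, $|\dot P_{ik}|\le C\beta\sqrt{\log n}\,P_{ik}$. Hence the derivative of the difference of the two rows has norm at most $n^{2-\beta/16}$. The square Jacobian $F'(X)$ therefore has a singular value at most $n^{-K-1}$.

If $X$ and a sufficiently close $Z$ are both $K$-stable, then $\|Z-X\|_F\le n^K\|F(Z)-F(X)\|_F$. At a Lebesgue density point of the stable set, every direction is a limit of such secants. There, all singular values of $F'(X)$ are at least $n^{-K}$. Almost every stable point is a density point, so the stable set has probability $o(1)$. ∎

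### F.3 Many Layers

**Theorem F.3 (Formal version of Theorem 1.5).** Let $X^{(0)}:=X$ and $X^{(\ell)}:=F_{(\ell)}(X^{(\ell-1)})V_\ell$, where $F_{(\ell)}$ has score matrix $W_\ell$. Suppose that:

- $L\ge2$, and Assumption 3.1 holds for $W_1$ with $c\le c_0(a)$ and $n\ge n_0(a,c)$.
- The singular values of $\Sigma$, of every $V_\ell$, and of $\sqrt d\,W_\ell$ for $\ell\ge2$ lie in $[n^{-c},n^c]$.

Outside an event of probability $n^{-10}$, the event $\mathcal E$ implies the following.

- **Part 1.** Let $\epsilon\in(0,1)$. From any entrywise $\epsilon n^{-C3^L}$-approximation of $X^{(L)}$, one recovers $X$ to Frobenius error $\epsilon$. This takes $O_a(1+\log_n(1/\epsilon))$ iterations of Algorithm 1 per layer.
- **Part 2.** The matrix $\bar\Pi X^{(L)}$ is an entrywise $n^{-a3^L/20}$-approximation of $X^{(L)}$.

Moreover, for i.i.d. tokens, every estimator $\widehat X$ based on $\bar\Pi X^{(L)}$ has $\mathbb E\|\widehat X-X\|_F^2\ge(1-1/n)\,\mathbb E\|X\|_F^2$.

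*Proof.* Whiten the input, and absorb $\Sigma^{1/2}$ into $W_1$ and $V_1$. Put $\sigma_\ell:=d^{-(3^\ell-1)/4}$ and $\eta_\ell:=\eta^{3^{\ell-1}}$. We show by induction on $\ell\ge1$ that
$$\Sigma_\ell:=\mathrm{Cov}(X^{(\ell)})\succeq(\sigma_\ell/\Gamma_\ell)^2I,\qquad\|\Pi X^{(\ell)}\|_\diamond\le\Gamma_\ell\sigma_\ell,\qquad|\bar x^{(\ell)}|\le\Gamma_\ell .\tag{5}$$
Here $1\le\Gamma_1\lesssim1$ and $\Gamma_{\ell+1}:=2n^{2c}\Gamma_\ell^3$, so that $\Gamma_\ell\le n^{Cc3^\ell}$.

For $\ell=1$, Lemmas C.3 and D.1 give
$$\Pi X^{(1)}=(X+E)W_1V_1,\qquad\|E\|_\diamond\lesssim\eta,\qquad|\bar x^{(1)}|\lesssim\eta .\tag{6}$$
This implies (5).

Assume (5), and whiten the input of layer $\ell+1$ by $\Sigma_\ell$. We apply Lemma E.1 with $r:=\sqrt{\eta_\ell}$. Up to factors $n^{Cc3^\ell}$, the parameters $h$ and $\kappa$ are at most $1$, the norm $w$ equals $\sigma_\ell^2/\sqrt d$, and $\nu-w$ is at most $\sigma_\ell|\bar x^{(\ell)}|/\sqrt d$. We claim that
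$$\zeta\le n^{Cc3^\ell}\eta_\ell .\tag{7}$$

For $\ell\ge2$, the last claim of Lemma E.1 gives $\zeta\le n^{Cc3^\ell}(\sqrt d\,\sigma_\ell+d\sigma_\ell^2)$. Since $\sqrt d\,\sigma_\ell\le\eta_\ell$, (7) follows.

For $\ell=1$, (6) gives $h^2d\nu\lesssim\eta$. On the ball in Lemma E.1, we can write $T=(X+E')W'(X+E')^\top$ with $\|E'\|_\diamond\lesssim r$. Here $W':=W_1V_1W_2V_1^\top W_1^\top$ is deterministic, and $\|W'\|\lesssim d^{-3/2}$.

Split $T=XW'X^\top+T_1$. By Fact B.1, w.h.p. the first matrix has off-diagonal entries $\lesssim1/d$. Its diagonal entries are $\lesssim d^{-1/2}$. Also $\|T_1\|_\infty\lesssim rd^{-1/2}$ and $\|T_1\|_F\lesssim rn/d$. Thus
$$\|T\circ T\|_F/(nw)\lesssim d^{-1/2}+\sqrt{d/n}+r^2\lesssim\eta,$$
which proves (7).

Lemma E.1 now gives
$$\Pi X^{(\ell+1)}=(\Pi X^{(\ell)}+E''\Sigma_\ell^{1/2})W_{\ell+1}\Sigma_\ell V_{\ell+1},\qquad\|E''\|_\diamond\le C\kappa h\zeta\le1/2 .$$
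It also shows that attention moves the whitened mean by at most $1$. Since $\sigma_{\ell+1}=\sigma_\ell^3/\sqrt d$, (5) follows for $\ell+1$.

*Proof of Part 1.* By (4) and (7), Lemma A.2 applies to layer $\ell+1$ with $\lambda\le\eta_\ell^{1/4}=n^{-a3^\ell/48}$. By (5), this layer tolerates noise of Frobenius norm $n^{-C3^\ell}$, and it amplifies noise by at most $n^{C3^\ell}$. Theorem F.1 handles the first layer.

Set $\epsilon_0:=\epsilon$ and $\epsilon_{\ell+1}:=\epsilon_\ell n^{-C'3^\ell}$ for a large absolute constant $C'$. Invert the layers from last to first, recovering $X^{(\ell)}$ to error $\epsilon_\ell$. We have $\epsilon_\ell\ge\epsilon n^{-C'3^\ell}$, which gives both the stated precision and the iteration count.

*Proof of Part 2 and the last claim.* By (5), the entries of $\Pi X^{(L)}$ are at most $\sqrt d\,\Gamma_L\sigma_L\le n^{Cc3^L}\eta_L\le n^{-a3^L/20}$.

The matrix $\bar\Pi X^{(L)}$ is unchanged when the input tokens are permuted. For i.i.d. tokens, the conditional mean of $X$ given this matrix therefore has equal rows. So the least possible mean squared error is at least $\mathbb E\|\Pi X\|_F^2=(1-1/n)\,\mathbb E\|X\|_F^2$. ∎

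### F.4 Bounded Norms

**Theorem F.4 (Formal version of Theorem 1.6).** There are absolute constants $C_1,C_2$ with the following property. Suppose that:

- $\|X\|\le R$, $\|W\|\le R$ and $\Sigma:=\mathrm{Cov}(X)\succ0$.
- $\Sigma^{1/2}W\Sigma^{1/2}$ has condition number at most $\kappa$, and $\|\Pi X\Sigma^{-1/2}\|_\diamond\le h$.
- $n\ge C_2R^3\kappa^4h^4d^{3/2}$.

Then Algorithm 1, run on $F(X)$ with $r=1/(C_1\kappa^2)$ and $\tau=\infty$, satisfies $\|(X_t-X)\Sigma^{-1/2}\|_F\le2^{-t}\sqrt{nd}$.

*Proof.* We have $\|\Sigma\|\le R^2/n$ and $|\bar x|\le R/\sqrt n$. After whitening, $\nu\le2R^3/n$. Hence
$$\zeta\le Ch^2d^{3/2}R^3/n\le C/(C_2\kappa^4h^2).$$
Choose $C_1$ large, and then $C_2$ large. By Lemma E.1 and (4), all hypotheses of Lemma A.2 hold. ∎
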